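# Robust Cluster Analysis from Polynomial Summaries of Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many averages must be kept if a normal mixture with a fixed number of components is to be fitted robustly after the data have been discarded. The model consists of mixtures of at most $k$ normal densities in $\mathbb R^d$ with unknown weights, means and covariances, each component having covariance at least $\sigma^2I$ and second moment at most $R^2$. We prove that the empirical Legendre coefficients of total degree $O(R/\sigma)$, computed on a ball of radius $O(R)$, yield an estimate whose $L^1$-error is at most $3+\delta$ times the best approximation error, plus a sampling error. The implied constants depend only on $k$ and $\delta$. No separation of the components or lower bound on the weights is needed. When $R/\sigma$ is of order $\sqrt d$, there are $\exp(O(\sqrt d\log d))$ coefficients. Conversely, at the population level, any set of averages of fixed bounded functions that gives dimension-free contamination bias has $\exp(\Omega(\sqrt d\log d))$ members, even for one normal density with unknown covariance.

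## 1 Introduction

A large data set is often reduced to a list of averages before it is analyzed. Averages can be accumulated in one pass and combined across machines, and their number need not grow with the sample size. Their weakness is that outliers are mixed irreversibly with the other observations. It is therefore natural to ask whether a robust analysis is still possible once only the averages remain.

Mäkinen and Holmström (2017) proposed such an analysis. They store the empirical coefficients of a Legendre series and later fit parametric models to them, using the integrated square error criterion of Scott (2001). Their central application is cluster analysis by normal mixtures with unknown covariances. Their examples suggest that the approach resists outliers, can choose the number of clusters, and remains useful in high dimensions. Their theorems give consistency for uncontaminated univariate data. They leave open how many coefficients robustness requires, and whether other averages would be more economical.

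With access to the observations, the benchmark is well understood. Minimum distance estimates based on total variation have contamination bias within a dimension-free factor of the optimum, a property that locally linear estimates lack (Donoho and Liu, 1988; He and Simpson, 1993). The estimate of Yatracos (1985) has $L^1$-error at most three times the best approximation error, plus a sampling term. For normal mixtures that term is $\sqrt{kd^2/N}$ up to logarithms (Ashtiani et al., 2020). Yatracos's estimate can be computed from averages, but it uses one for each pair of densities in a net, and hence exponentially many in $kd^2$. The algorithms of Bakshi et al. (2022) and Liu and Moitra (2022), and the robust moment method of Zhang and Singer (2026), process individual observations.

The closest work on fixed averages is compressive learning, where mixtures are fitted to random Fourier moments (Keriven et al., 2018). Gribonval et al. (2021) obtain guarantees from small summaries when the covariance is known and the means are separated. Bourrier et al. (2014) characterize stable recovery from linear measurements by a null space property. These results do not give a dimension-free $L^1$ guarantee for overlapping components with unknown covariances.

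We show that the Legendre summary gives such a guarantee, provided that the square error criterion is replaced by a suitable minimum distance criterion. Suppose that $k$ is fixed, the covariances are bounded below, and the second moments are $O(d)$. Then total degree $O(\sqrt d)$ suffices to preserve every $L^1$-distance between mixtures up to a factor arbitrarily close to one. We also show that $\exp(\Omega(\sqrt d\log d))$ averages of any bounded functions are necessary. The polynomial summary is therefore optimal up to the constant in the exponent. The results concern the information in the summary, and we make no claim of computational efficiency.

Section 2 describes the method and states the main approximation theorem. Section 3 applies it to robustness and cluster analysis. Appendix A proves the lower bound by means of ultraspherical polynomials, and Appendix B proves the approximation theorem.

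## 2 The method

### 2.1 An outline of the approach

A *summary* of size $m$ is a bounded measurable map $\Phi:\mathbb R^d\to\mathbb R^m$. From a sample with empirical distribution $P_N$ we keep only $\int\Phi\,dP_N$. Let $V_\Phi$ be the span of the constant function and the components of $\Phi$. For a signed measure or integrable function $h$, put

$$
\|h\|_\Phi=\sup\Big\{\int g\,dh:\ g\in V_\Phi,\ \sup|g|\le1\Big\}. \tag{1}
$$

We write $\|h\|_1$ for the total variation norm, so that $\|h\|_\Phi\le\|h\|_1$.

For a candidate density $f$, the distance $\|f-P_N\|_\Phi$ is determined by the stored averages. Contaminating a fraction $\varepsilon$ of the data changes it by at most $2\varepsilon$. A robust fit is therefore possible if $\|f-f'\|_\Phi$ is comparable to $\|f-f'\|_1$ for all pairs in the model. The comparison must hold in relative terms, however close $f$ and $f'$ are.

### 2.2 The non-parametric summary

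Let $L_j$ be the Legendre polynomial of degree $j$, and let $\mathbb B=\{x:|x|\le T\}$. The *Legendre summary* of degree $n$ and radius $T$ has the components

$$
\mathbf 1_{\mathbb B}(x)\prod_{i=1}^dL_{j_i}(x_i/T),\qquad j_1+\dots+j_d\le n. \tag{2}
$$

Its size is $\binom{n+d}{d}\le(d+1)^n$. Up to normalization, its averages are the coefficients used by Mäkinen and Holmström, except that observations outside $\mathbb B$ contribute zero. Only the span of (2) matters, so any ultraspherical basis can be used instead.

### 2.3 The parametric model

Let $\mathcal N(R,\sigma)$ be the set of normal densities $N(\mu,\Sigma)$ on $\mathbb R^d$ with

$$
\Sigma\succeq\sigma^2I,\qquad |\mu|^2+\operatorname{tr}\Sigma\le R^2.
$$

We assume $R\ge\sigma\sqrt d$, so that this set is non-empty. Let $\mathcal M_k$ be the set of mixtures of at most $k$ of its members. It is compact in $L^1$. Components may overlap or coincide, and weights may be arbitrarily small.

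### 2.4 Coupling the summary and the model

A difference of two members of $\mathcal M_k$ is a linear combination of $2k$ normal densities. The following theorem applies to all such combinations, however strongly their terms cancel.

**Theorem 2.1.** *For every integer $K\ge1$ and $0<\delta<1$ there are constants $C_1,C_2$, depending only on $K$ and $\delta$, with the following property. For any $d$, $R$ and $\sigma$, let $\Phi$ be the Legendre summary of radius $C_1R$ and degree $\lceil C_2R/\sigma\rceil$. Then every real linear combination $h$ of at most $K$ members of $\mathcal N(R,\sigma)$ satisfies*

$$
(1-\delta)\|h\|_1\le\|h\|_\Phi\le\|h\|_1. \tag{3}
$$

The proof is in Appendix B. It shows that, within a group of overlapping components, the sign of $h$ is essentially a continuous function of a bounded number of normalized quadratic polynomials. Each quadratic is then replaced by a polynomial of degree $O(R/\sigma)$ that stays bounded throughout $\mathbb B$.

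## 3 Applications

### 3.1 Robustness of fit

Call $\Phi$ *$\Lambda$-robust* for $\mathcal M_k$ if there is a map $S$ from $\mathbb R^m$ to densities such that

$$
\Big\|S\Big(\int\Phi\,dP\Big)-f\Big\|_1\le\Lambda\varepsilon
\quad\text{whenever }P=(1-\varepsilon)f+\varepsilon Q. \tag{4}
$$

Here $f\in\mathcal M_k$, $0<\varepsilon<1$, and $Q$ is any distribution. This is the usual population notion of maximum bias. In particular, $Q$ may depend on $\Phi$.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$ and let $\Phi$ be any summary of size $m$. For every sufficiently small $\varepsilon>0$ there are centered normal densities $f,f'$ and distributions $Q,Q'$ such that $(1-\varepsilon)f+\varepsilon Q$ and $(1-\varepsilon)f'+\varepsilon Q'$ give $\Phi$ the same mean, while*

$$
\|f-f'\|_1\ge\frac{c\,\varepsilon\sqrt d}{1+\log m/\log d}. \tag{5}
$$

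*The two covariances have trace $d$ and eigenvalues in $[1/2,3/2]$.*

The proof is in Appendix A. Together, the two theorems determine the size of a robust summary.

**Corollary 3.2.** *Fix $k\ge1$, $\Lambda>4$ and $\kappa\ge\sqrt2$, and let $R=\kappa\sigma\sqrt d$. As $d\to\infty$, the least size of a $\Lambda$-robust summary for $\mathcal M_k$ is*

$$
\exp\big(\Theta(\sqrt d\,\log d)\big).
$$

*A Legendre summary attains this order, and the least degree of a $\Lambda$-robust Legendre summary is $\Theta(\sqrt d)$.*

*Proof.* Use Theorem 2.1 with $K=2k$ and $4/(1-\delta)\le\Lambda$. Let $\hat f$ minimize $\|\cdot-P\|_\Phi$ over $\mathcal M_k$. For $P$ as in (4),

$$
(1-\delta)\|\hat f-f\|_1\le\|\hat f-f\|_\Phi\le2\|f-P\|_\Phi\le4\varepsilon .
$$

This gives the upper bounds.

For the lower bounds, rescale so that $\sigma^2=1/2$. The densities in Theorem 3.1 then belong to $\mathcal M_1$, and (4) forces $\|f-f'\|_1\le2\Lambda\varepsilon$. By (5), $1+\log m/\log d\ge c\sqrt d/(2\Lambda)$. The bound on the degree follows from $m\le(d+1)^n$. □

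### 3.2 Cluster analysis

The same summary permits a data-driven choice of the number of components, without any assumption on the distribution that generated the data.

**Theorem 3.3.** *Fix $k\ge1$ and $0<\delta<1$. Let $\Phi$ be the summary of Theorem 2.1 for the parameters $2k$ and $\delta/4$. There is an estimate $\hat f\in\mathcal M_k$ that uses the observations only through $\int\Phi\,dP_N$ and has the following property. For a sample of $N$ independent observations from any distribution $P$, and any $0<\beta<1$, with probability at least $1-\beta$,*

$$
\|\hat f-P\|_1\le\min_{1\le j\le k}\left\{(3+\delta)\inf_{f\in\mathcal M_j}\|f-P\|_1+C\sqrt{\frac{jd^2\log(2NR/\sigma)+\log(1/\beta)}{N}}\right\}, \tag{6}
$$

*where $C$ is an absolute constant. If up to $\varepsilon N$ observations are replaced arbitrarily before the summary is computed, (6) holds with $6\varepsilon$ added to the right side.*

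*Proof.* We use the penalized form of Yatracos's argument (see Devroye and Lugosi, 2001), with polynomials in place of indicator functions.

Integrating the score along a segment shows that two members of $\mathcal N(R,\sigma)$ are at $L^1$-distance at most $|\mu-\mu'|/\sigma+\|\Sigma-\Sigma'\|_F/\sigma^2$, where $\|\cdot\|_F$ is the Frobenius norm. Hence $\mathcal M_j$ has a $1/N$-net $\mathcal F_j$ with $\log|\mathcal F_j|\le Cjd^2\log(2NR/\sigma)$. Let $\mathcal F$ be the disjoint union of these nets. For $f\in\mathcal F_j$ put

$$
e(f)=\sqrt{2(\log|\mathcal F_j|+j)/N}.
$$

By Theorem 2.1, each pair $f,f'\in\mathcal F$ has a test function $g_{ff'}=g_{f'f}\in V_\Phi$ with

$$
|g_{ff'}|\le1,\qquad \Big|\int g_{ff'}(f-f')\Big|\ge(1-\delta/4)\|f-f'\|_1.
$$

Let $\hat f$ minimize over $\mathcal F$ the criterion

$$
H(f)=e(f)+\max_{f'\in\mathcal F}\Big\{\Big|\int g_{ff'}\,d(f-P_N)\Big|-e(f')\Big\},
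$$

which is determined by the summary.

Put $e_0=\sqrt{2\log(2/\beta)/N}$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ all pairs satisfy

$$
\Big|\int g_{ff'}\,d(P_N-P)\Big|\le e(f)+e(f')+e_0.
$$

On this event $H(f)\le\|f-P\|_1+2e(f)+e_0$ for all $f\in\mathcal F$. Moreover,

$$
(1-\delta/4)\|\hat f-f\|_1\le H(\hat f)+H(f)\le2H(f).
$$

The triangle inequality gives (6). Replacing $\varepsilon N$ observations increases $e_0$ by at most $2\varepsilon$, which proves the last assertion. □

The proof applies equally to prescribed subfamilies of the $\mathcal M_j$, such as mixtures with tied or diagonal covariances. They need not be known when the summary is formed.

## 4 Summary

We have studied normal mixtures with a fixed number of components, covariances bounded below and bounded second moments. The conclusions are as follows.

- One polynomial summary, of degree $O(R/\sigma)$, preserves all $L^1$-distances in the model up to a factor $1-\delta$. Its size depends on neither the sample size nor the contamination level.
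- Robust fitting and penalized selection of the number of components can be carried out from that summary alone, with approximation factor $3+\delta$.
- When $R/\sigma$ is a fixed multiple, at least $\sqrt2$, of $\sqrt d$, no bounded functions improve the order $\sqrt d\log d$ of the logarithm of its size.

The constants in our proof grow extremely fast with $k$, and their true order remains open. The lower bound concerns population averages of fixed functions. It does not apply to procedures that keep a subsample or return to the data.

## A Ultraspherical polynomials and the proof of Theorem 3.1

In this appendix $c$ and $C$ are absolute constants. The first lemma is the form taken here by the null space property of Bourrier et al. (2014).

**Lemma A.1.** *If two densities satisfy $\|f-f'\|_\Phi\le\varepsilon$ with $0<\varepsilon<1$, then there are distributions $Q,Q'$ such that $(1-\varepsilon)f+\varepsilon Q$ and $(1-\varepsilon)f'+\varepsilon Q'$ give $\Phi$ the same mean.*

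*Proof.* Let $\mathcal K$ be the convex hull of the range of $\Phi$. The support function of $\mathcal K-\mathcal K$ at $w$ is the oscillation of $w\cdot\Phi$. Put $b=\varepsilon^{-1}(1-\varepsilon)\int\Phi\,(f-f')$. Subtracting the midrange of $w\cdot\Phi$ and using (1) shows that $w\cdot b$ is at most half this oscillation. Thus $2b$ lies in the closure of $\mathcal K-\mathcal K$.

The origin is in the relative interior of this symmetric convex set, so $b\in\mathcal K-\mathcal K$. Hence $b=\int\Phi\,dQ'-\int\Phi\,dQ$ for some $Q,Q'$. □

Let $d'=2\lfloor d/2\rfloor$. Let $U$ be a uniformly random orthogonal conjugate of $\operatorname{diag}(I_{d'/2},-I_{d'/2})$, and let $\theta$ be an independent uniform point on the unit sphere of $\mathbb R^{d'}$. The variable $s=\theta^{\mathsf T}U\theta$ has density proportional to $(1-s^2)^\alpha$, where $\alpha=d'/4-1$. This is also the distribution of one coordinate of a uniform unit vector in $\mathbb R^{d'/2+1}$.

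The next proof combines a trace norm bound with a univariate polynomial inequality, a device due to Razborov (2003).

**Lemma A.2.** *Let $d\ge729$ and let $n$ be an integer with $1\le n\le\sqrt d$. If a measurable kernel $g(U,\theta)$ has rank at most $d^{n/6}$ and $|g|\le1$, then*

$$
\mathbb E\,[g(U,\theta)\,s]\le Cn/d.
$$

*Proof.* Let $h_j(D)$ be the dimension of the space of spherical harmonics of degree $j$ in $\mathbb R^D$. It lies between $\binom{j+D-2}{j}$ and twice that number. The orthonormal polynomials for the distribution of $s$ are

$$
p_j=\sqrt{h_j(d'/2+1)}\;G_j^{(\alpha)},
$$

where $G_j^{(\alpha)}$ is the ultraspherical polynomial with $G_j^{(\alpha)}(1)=1$. On $[-1,1]$ we have $|G_j^{(\alpha)}|\le1$ (Mäkinen and Holmström, 2017, Theorem A.7).

For fixed $U$, the function $\theta\mapsto p_j(\theta^{\mathsf T}U\theta)$ is a spherical harmonic of degree $2j$. Indeed, averaging a polynomial of degree below $2j$ over the stabilizer of $U$ gives a polynomial in $s$ of degree below $j$, which is orthogonal to $p_j$.

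Let $\mathsf K_j$ be the integral operator with kernel $p_j(\theta^{\mathsf T}U\theta)$, acting on functions of $\theta$. The operator $\mathsf K_j^*\mathsf K_j$ commutes with rotations, has trace one, and is supported on the irreducible space of harmonics of degree $2j$. Therefore $\|\mathsf K_j\|=h_{2j}(d')^{-1/2}$.

The kernel $g$ has Hilbert–Schmidt norm at most one, and hence trace norm at most $d^{n/12}$. The coefficients $g_j$ of $G(s)=\mathbb E[g\mid s]$ in the basis $(p_j)$ thus satisfy $|g_j|\le d^{n/12}h_{2j}(d')^{-1/2}$.

Put $a=d'/2-1$. Since $\binom{2j+2a}{2j}\ge\binom{j+a}{j}^2$,

$$
\sum_{j>n}|g_j|\,\|p_j\|_\infty
\le\sqrt2\,d^{n/12}\sum_{j>n}\binom{j+a}{j}^{-1/2}
\le\sqrt2\,d^{n/12}\binom{n+a}{n}^{-1/4}\sum_{j\ge1}\binom{j+8}{8}^{-1/4}.
$$

The last series converges, and $\binom{n+a}{n}\ge(a/n)^n\ge d^{n/3}$. The whole expression is therefore at most $C$. As $|G|\le1$, the polynomial $p=\sum_{j\le n}g_jp_j$ is bounded by a constant on $[-1,1]$.

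Bernstein's inequality for $p(\sin t)$ gives $|p(s)-p(-s)|\le Cn|s|$. Consequently,

$$
\mathbb E[gs]=\mathbb E[p(s)s]\le Cn\,\mathbb Es^2\le Cn/d. \qquad\square
$$

*Proof of Theorem 3.1.* If $d$ is odd, extend $U$ by a zero row and column. Let $\varphi$ be the standard normal density and put $h_U(x)=\frac12(x^{\mathsf T}Ux)\varphi(x)$. The second and fourth moments of $x^{\mathsf T}Ux$ give $c\sqrt d\le\|h_U\|_1\le\sqrt d$.

Put $n=\lceil6\log(m+1)/\log d\rceil$. We claim that $\|h_U\|_\Phi\le Cn$ for some $U$. This is immediate if $d<729$ or $n>\sqrt d$. Otherwise, choose $g_U$ measurably from a countable dense subset of the unit ball of $V_\Phi$, with $\int g_Uh_U\ge\|h_U\|_\Phi-1$.

Let $X$ be standard normal. Condition on the length of the vector of its first $d'$ coordinates, and on the remaining coordinate if there is one. Then $g_U(X)$ becomes a kernel in $(U,\theta)$ of rank at most $m+1\le d^{n/6}$. By Lemma A.2,

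$$
\mathbb E\int g_Uh_U\le(Cn/d)\,\mathbb E|X|^2\le Cn,
$$

which proves the claim.

For such a $U$, let $f_t$ be the density of $N(0,I+tU)$. Since $\operatorname{tr}U=0$, we have $f_t-f_0=th_U+o(t)$ in $L^1$. Take $t=\varepsilon/(2Cn)$. For small $\varepsilon$,

$$
\|f_t-f_0\|_\Phi\le\varepsilon,\qquad\|f_t-f_0\|_1\ge c\varepsilon\sqrt d/n.
$$

Lemma A.1 completes the proof. □

## B Proof of Theorem 2.1

A *quadratic* is a real polynomial of degree at most two. Constants in this appendix may depend on the parameters named in each lemma, but never on $d$ or $R$. Unless indicated otherwise, function norms in Lemmas B.2 and B.3 refer to the standard normal measure $\gamma$. We write $\|q\|_\nu$ for the norm in $L^2(\nu)$.

We use three standard facts. For the first two, see Janson (1997). Let $F=\sum_nF_n$ be the decomposition of $F\in L^2(\gamma)$ by Hermite degree.

1. For $\rho\ge1$, hypercontractivity gives $\|F\|_{1+\rho^2}^2\le\sum_n\rho^{2n}\|F_n\|_2^2$. In particular, a polynomial $p$ of degree $n$ satisfies $\|p\|_r\le r^{n/2}\|p\|_2$ for $r\ge2$.

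2. The Bargmann transform $\widetilde F(z)=\int F(x)e^{z\cdot x-z\cdot z/2}\,d\gamma(x)$ sends $F_n$ to a homogeneous polynomial of degree $n$. If $Z$ is standard complex normal in $\mathbb C^d$, then $\mathbb E|\widetilde F(\rho Z)|^2=\sum_n\rho^{2n}\|F_n\|_2^2$.

3. For a non-degenerate normal distribution $\nu$ and a non-zero quadratic $q$, we have $\nu(|q|\le t\|q\|_\nu)\le C\sqrt t$, with $C$ absolute (Carbery and Wright, 2001).

We begin with a growth estimate that is unaffected by cancellation. Wronskians are a classical tool for such sums (Voorhoeve et al., 1975).

**Lemma B.1.** *Let $f(\zeta)=\sum_{j=1}^Kc_j\exp(\alpha_j\zeta^2+\beta_j\zeta)$, with complex parameters satisfying $|\alpha_j|\le a$ and $|\beta_j|\le b$. For $0<\epsilon<1$ and $|\zeta|\le2$,*

$$
|f(\zeta)|\le C(K,\epsilon)\exp\big((|\zeta|^2+15\epsilon)a+6b\big)\max_{|z|\le\epsilon}|f(z)|.
$$

*Proof.* We may assume that the exponents $\pi_j(\zeta)=\alpha_j\zeta^2+\beta_j\zeta$ are distinct, so that their exponentials are linearly independent. The Wronskian of the first $j$ exponentials is $W_j=e^{\pi_1+\dots+\pi_j}w_j$, where $w_j$ is a non-zero polynomial of degree at most $j(j-1)/2$. Put $W_0=w_0=1$, $f_0=f$, and

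$$
f_j=f_{j-1}'-r_jf_{j-1},\qquad r_j=\pi_j'+\frac{w_j'}{w_j}-\frac{w_{j-1}'}{w_{j-1}}. \tag{7}
$$

By induction, $f_j=W(e^{\pi_1},\dots,e^{\pi_j},f)/W_j$, since both sides are given by the monic differential operator of order $j$ that annihilates the first $j$ exponentials. In particular $f_K=0$.

The $w_j$ have at most $K^3$ zeros in all. Surround each by a disc of radius $\eta=\epsilon/(10K^3)$. Repeatedly replace two discs that meet by one containing both, with radius at most the sum of their radii. This produces disjoint discs of total radius at most $\epsilon/10$. Choose $z_0$ outside them with $|z_0|\le\epsilon/2$.

At distance at least $\eta/2$ from the zeros we have $|r_j(z)|\le2a|z|+b+C$. Cauchy estimates on nested discs about $z_0$ therefore give

$$
\max_j|f_j(z_0)|\le C(1+a+b)^K\max_{|z|\le\epsilon}|f|\le Ce^{\epsilon a+b}\max_{|z|\le\epsilon}|f|.
$$

Let $z_1$ lie outside the open discs, with $|z_1|\le3$. Join $z_0$ to $z_1$ by a segment, making detours along the boundary circles. The detours have total length at most $\epsilon$ and stay in $|z|\le4$. The path has length at most $5$, and along it

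$$
\int2|z|\,|dz|\le(|z_1|+\epsilon/2)^2+8\epsilon.
$$

Gronwall's inequality for the system $f_{j-1}'=r_jf_{j-1}+f_j$ yields

$$
|f(z_1)|\le C\exp\big(a(|z_1|+\epsilon/2)^2+8\epsilon a+5b\big)\max_j|f_j(z_0)|.
$$

If $\zeta$ is outside the discs, take $z_1=\zeta$. Otherwise apply the maximum principle to the disc containing $\zeta$, on whose boundary $|z_1|\le|\zeta|+\epsilon/5$. □

Let $\mathcal E(K,\Delta)$ be the class of real functions

$$
F=\sum_{j=1}^Kc_je^{q_j},\qquad q_j(x)=\tfrac12x^{\mathsf T}A_jx+b_j\cdot x, \tag{8}
$$

where $A_j\preceq0$, $\|A_j\|_F\le\Delta$ and $|b_j|\le\Delta$. The coefficients $c_j$ are unrestricted. The next lemma is close in spirit to the control of mixtures by Hermite moments in Liu and Moitra (2022).

**Lemma B.2.** *There are $\rho>1$ and $C$, depending only on $K$ and $\Delta$, such that every $F\in\mathcal E(K,\Delta)$ satisfies*

$$
\sum_n\rho^{2n}\|F_n\|_2^2\le C\|F\|_2^2,\qquad
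\int\|\nabla^2F\|_F^2\,d\gamma\le C\|F\|_2^2,\qquad
\|F\|_2\le C\|F\|_1. \tag{9}
$$

*Proof.* Gaussian integration gives

$$
\widetilde F(z)=\sum_jc_j'\exp\big(\tfrac12z^{\mathsf T}M_jz+m_j\cdot z\big),
$$

where $M_j=(I-A_j)^{-1}-I$ and $m_j=(I-A_j)^{-1}b_j$. Both $\|M_j\|_F$ and $|m_j|$ are at most $\Delta$. The operator norm of $M_j$ is at most $\lambda=\Delta/(1+\Delta)<1$.

Put $a=\frac12\max_j|Z^{\mathsf T}M_jZ|$ and $b=\max_j|m_j\cdot Z|$. If $M_j$ has eigenvalues $\lambda_i$, then for $|\omega|=1$ and $0<\tau<1/\lambda$,

$$
\mathbb E\exp\big(\tau\operatorname{Re}(\omega Z^{\mathsf T}M_jZ)\big)=\prod_i(1-\tau^2\lambda_i^2)^{-1/2}\le C(\tau,\Delta).
$$

Taking a sufficiently fine finite set of phases $\omega$ bounds $\mathbb Ee^{2\tau a}$ independently of $d$, for every $\tau<1/\lambda$. All exponential moments of $b$ are also bounded.

Choose $1<\rho<2$ and $r>1$ with $r\rho^2\lambda<1$, and let $r'$ be conjugate to $r$. Then choose $\epsilon$ so small that $r(\rho^2+15\epsilon)\lambda<1$ and $\epsilon\sqrt{2r'}\le1/2$. By the first two standard facts,

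$$
\Big\|\max_{|\zeta|\le\epsilon}|\widetilde F(\zeta Z)|\Big\|_{2r'}\le\sum_n\epsilon^n(2r')^{n/2}\|F_n\|_2\le2\|F\|_2.
$$

Apply Lemma B.1 to $\zeta\mapsto\widetilde F(\zeta Z)$ at $\zeta=\rho$. Squaring and using Hölder's inequality gives

$$
\mathbb E|\widetilde F(\rho Z)|^2\le C\big\|e^{2(\rho^2+15\epsilon)a+12b}\big\|_r\,\|F\|_2^2\le C\|F\|_2^2.
$$

This is the first inequality in (9). The second follows because its left side equals $\sum_nn(n-1)\|F_n\|_2^2$. Hypercontractivity now gives $\|F\|_{1+\rho^2}\le C\|F\|_2$, and interpolation between $L^1$ and $L^{1+\rho^2}$ gives the third. □

Formula (8) already expresses $F$ through $K$ quadratics, but its coefficients may be arbitrarily large relative to $\|F\|_1$. The next lemma removes this cancellation, and it is the central step of the proof. Decompositions of Gaussian polynomials into a bounded number of better behaved ones were developed by Kane (2017). Our argument is different and rests on the form of the Hessian of (8).

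**Lemma B.3.** *Let $F\in\mathcal E(K,\Delta)$ with $\|F\|_1=1$, let $\eta>0$, and put $D=K^2+2K$. There are quadratics $u_1,\dots,u_D$ with $\|u_i\|_2\le1$ and a polynomial $\Gamma$ on $\mathbb R^D$ such that*

$$
\gamma\big(|F-\Gamma(u_1,\dots,u_D)|>\eta\big)\le\eta.
$$

*The degree and coefficients of $\Gamma$ are bounded in terms of $K$, $\Delta$ and $\eta$.*

*Proof.* We may assume that the $q_j$ are distinct. Let $\mathcal A$ be the span of the $A_j$. Let $\tau(A)$ be the Frobenius distance from $A$ to the matrices of rank at most $K$.

*Step 1: a common subspace.* There is an orthogonal projection $\Pi$ of rank at most $K^2+K$ that fixes every $b_j$ and satisfies

$$
\|(I-\Pi)A\|_F\le K\tau(A),\qquad A\in\mathcal A. \tag{10}
$$

To see this, fix $\epsilon>0$. Choose a basis of $\mathcal A$ with maximal absolute determinant from the compact set $\{A\in\mathcal A:\tau(A)+\epsilon\|A\|_F\le1\}$. By Cramer's rule, every member of this set has coordinates in $[-1,1]$.

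Project onto the span of the $b_j$ and of the ranges of the best rank-$K$ approximations to the basis matrices. By homogeneity, (10) holds with $\tau(A)+\epsilon\|A\|_F$ in place of $\tau(A)$. A limit point of these projections as $\epsilon\to0$ has the required properties.

*Step 2: bounded operators on the coefficients.* Write $A'=A-\Pi A\Pi$, so that $\|A'\|_F\le2K\tau(A)$ on $\mathcal A$. Let $U_1,\dots,U_r$, with $r\le K$, be a Frobenius-orthonormal basis of $\{A':A\in\mathcal A\}$. Put

$$
w_i(x)=\tfrac12(x^{\mathsf T}U_ix-\operatorname{tr}U_i),\qquad\theta_{ij}=\langle U_i,A_j'\rangle.
$$

Then $\|w_i\|_2\le1$, and

$$
e_j(x)=\exp\Big(q_j(\Pi x)+\sum_i\theta_{ij}w_i(x)\Big)
$$

is a constant multiple of $e^{q_j(x)}$. Let $E$ be the span of the linearly independent functions $e_j$, with the $L^2(\gamma)$ norm. Define commuting operators on $E$ by $\mathsf D_ie_j=\theta_{ij}e_j$.

For any $G=\sum_ja_je_j\in E$, put $A(x)=\sum_ja_je_j(x)A_j\in\mathcal A$. Then

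$$
\nabla^2G(x)=A(x)+\sum_ja_je_j(x)\nabla q_j(x)\nabla q_j(x)^{\mathsf T}.
$$

The last sum has rank at most $K$, so $\tau(A(x))\le\|\nabla^2G(x)\|_F$. Consequently,

$$
|\mathsf D_iG(x)|=|\langle U_i,A(x)'\rangle|\le2K\|\nabla^2G(x)\|_F.
$$

Lemma B.2 now gives $\|\mathsf D_i\|\le C$.

*Step 3: removing the $w_i$.* Define $J:E\to L^2(\gamma)$ by $Je_j(x)=e^{q_j(\Pi x)}$. Its range lies in $\mathcal E(K,\Delta)$, so $\|JG\|_2\le C_0\|JG\|_1$, with $C_0$ from (9).

The envelope $\Xi(x)=\sup\{|G(x)|:G\in E,\ \|G\|_2\le1\}$ satisfies $\|\Xi\|_2^2\le K$. Since $JG(x)$ equals $(e^{-v\cdot\mathsf D}G)(x)$ at $v=w(x)$,

$$
|JG(x)|\le e^{C|w(x)|}\,\Xi(x)\,\|G\|_2.
$$

Outside a set of measure at most $1/(4C_0^2)$, the factor $e^{C|w|}\Xi$ is at most a constant $C'$. The Cauchy–Schwarz inequality on the exceptional set gives

$$
\|JG\|_1\le C'\|G\|_2+\|JG\|_2/(2C_0).
$$

Hence $\|J\|\le2C_0C'$.

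*Step 4: truncation.* Expanding the exponential gives the pointwise identity

$$
F(x)=\sum_{\alpha\in\mathbb N^r}\frac{w(x)^\alpha}{\alpha!}\,(J\mathsf D^\alpha F)(x),
\qquad\|J\mathsf D^\alpha F\|_2\le C^{|\alpha|+1}. \tag{11}
$$

Choose $M=M(K,\eta)$ so that $\max_i|w_i|\le M$ with probability at least $1-\eta/2$. On this event the series converges in $L^2$ at a rate depending only on $K,\Delta,\eta$. We may therefore truncate it after a bounded number of terms.

By the first inequality in (9), each remaining $J\mathsf D^\alpha F$ can be replaced, to any prescribed accuracy, by its Hermite truncation of bounded degree. That truncation is a polynomial in at most $K^2+K$ orthonormal coordinates of $\Pi x$. Its norm is bounded, and hence so are its coefficients. Take these coordinates and the $w_i$ as the $u_i$, adding zeros if necessary. Chebyshev's inequality completes the proof. □

We next construct polynomials that stay bounded on a large ball. The construction is the unitary iteration that Kothari and O'Donnell (2023) introduced for quantum mean estimation. We use it as a formula for a polynomial and give the short analysis needed here.

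**Lemma B.4.** *Let $q$ be a quadratic, $x_0\in\mathbb R^d$, $T>0$, and let $n\ge1$ be an integer. There is a complex polynomial $p$ of degree at most $2n+2$ such that, for $|x-x_0|\le T$, we have $|p(x)|\le1$ and*

$$
|p(x)-e^{iq(x)}|\le\frac Cn\,(1+|q(x)|)\big(T|\nabla q(x)|+T|\nabla q(x_0)|+|q(x_0)|\big), \tag{12}
$$

*where $C$ is absolute.*

*Proof.* Take $x_0=0$ and write $q(x)=\frac12x^{\mathsf T}Ax+b\cdot x+c$. Define a unit vector and a symmetric matrix by

$$
\xi=\frac1{\sqrt2}\begin{pmatrix}x/T\\1\\\sqrt{1-|x|^2/T^2}\end{pmatrix},
\qquad
Y=\frac1{2n}\left[\begin{pmatrix}T^2A&Tb&0\\Tb^{\mathsf T}&0&0\\0&0&0\end{pmatrix}+cI\right].
$$

Put $\mu=\xi^{\mathsf T}Y\xi=q(x)/(2n)$ and $s=|Y\xi|$. Then

$$
|\mu|\le s\le C\big(T|\nabla q(x)|+T|b|+|c|\big)/n.
$$

The matrices $\Theta=(I+iY)(I-iY)^{-1}$ and $W=(2\xi\xi^{\mathsf T}-I)\Theta$ are unitary. Set $p(x)=\xi^{\mathsf T}W^n\xi$, so that $|p|\le1$.

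Expanding $W^n$ expresses $p$ as a polynomial of degree at most $n+1$ in the quantities $\xi^{\mathsf T}\Theta^l\xi$. Each of these is a polynomial of degree at most two in $x$, because $\Theta$ is block diagonal and the last coordinate of $\xi$ occurs only squared. This proves the degree bound.

For $v=(I-iY)\xi$, direct multiplication gives

$$
Wv=v+2i\mu\xi=(1+2i\mu)v-2\mu Y\xi.
$$

If $s\le1$, it follows that $|Wv-e^{2i\mu}v|\le6|\mu|s$. By unitarity, $|W^nv-e^{iq(x)}v|\le3|q(x)|s$. Since $|v-\xi|=s$,

$$
|p(x)-e^{iq(x)}|\le(3|q(x)|+2)s.
$$

This inequality is trivial when $s>1$, and it implies (12). □

**Lemma B.5.** *Let $\Psi$ be a family of functions from $\mathbb R^D$ to a compact interval $\mathcal I$, equicontinuous on bounded sets, and let $\eta>0$. There is $C=C(\Psi,\mathcal I,\eta)$ with the following property.*

*Let $\mathbb B$ have radius $T\ge\sqrt d$. Let $\mathcal G$ be a non-empty set of normal distributions with means in $\mathbb B$ and covariances at least $I$. Suppose that the quadratics $u_1,\dots,u_D$ satisfy $\|u_i\|_\nu\le1$ for all $\nu\in\mathcal G$. Then for every $\psi\in\Psi$ there is a polynomial $g$ of degree at most $CT$ with*

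$$
g(\mathbb B)\subset\mathcal I,\qquad\int_{\mathbb B}|g-\psi(u_1,\dots,u_D)|\,d\nu\le\eta\quad\text{for all }\nu\in\mathcal G.
$$

*Proof.* Under $\nu=N(\mu,\Sigma)$, a quadratic $q$ with Hessian $A$ has

$$
\mathbb E_\nu q=q(\mu)+\tfrac12\operatorname{tr}(A\Sigma),\qquad
\operatorname{Var}_\nu q=|\Sigma^{1/2}\nabla q(\mu)|^2+\tfrac12\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2. \tag{13}
$$

If $\Sigma\succeq I$ and $\|q\|_\nu\le1$, this gives

$$
|\nabla q(\mu)|\le1,\qquad\mathbb E_\nu|\nabla q|^2\le2,\qquad|q(\mu)|\le2\sqrt d.
$$

Let $M\ge1$. Apply Lemma B.4 to $u_i/M$, with radius $2T$ and center the mean of one member of $\mathcal G$. Put $\tilde u_i=M\operatorname{Im}p$. Then $|\tilde u_i|\le M$ on $\mathbb B$. By (12) and the inequality $|M\sin(t/M)-t|\le|t|^3/M^2$,

$$
\int_{\mathbb B}|\tilde u_i-u_i|\,d\nu\le C(M^{-2}+T/n),\qquad\nu\in\mathcal G,
$$

with $C$ absolute. Take $n=\lceil M^2T\rceil$. For sufficiently large $M$, Chebyshev's inequality and equicontinuity give $\int_{\mathbb B}|\psi(\tilde u)-\psi(u)|\,d\nu\le\eta/2$.

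Finally, approximate $\psi$ within $\eta/2$ on $[-M,M]^D$ by a tensor product Bernstein polynomial. Its values on this cube lie in $\mathcal I$, and its degree can be chosen uniformly over $\Psi$. Its composition with $\tilde u$ is the required $g$. □

To divide the components into groups, we use the affine invariant metric

$$
\varrho(\nu,\nu')=\sup_q\big|\log(\|q\|_\nu/\|q\|_{\nu'})\big|
$$

on normal distributions, the supremum being over non-zero quadratics.

**Lemma B.6.** *Let $\nu_1,\dots,\nu_K$ be non-degenerate normal distributions with $\varrho(\nu_1,\nu_j)\le t$, and let $\Sigma_1$ be the covariance of $\nu_1$. There are $\Delta$ and $C_*$, depending only on $K$ and $t$, and a normal distribution $\gamma_*$ with the following properties.*

1. *Its mean is that of $\nu_1$, its covariance lies between $\Sigma_1$ and $C_*\Sigma_1$, and $\varrho(\gamma_*,\nu_1)\le C_*$.*
2. *In affine coordinates in which $\gamma_*$ is standard, all linear combinations of the $d\nu_j/d\gamma_*$ belong to $\mathcal E(K,\Delta)$.*

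*Proof.* Choose coordinates in which $\nu_1$ is standard, and write $\nu_j=N(\mu_j,I+E_j)$. Comparing norms of affine functions gives $|\mu_j|\le e^t$ and $e^{-2t}I\preceq I+E_j\preceq e^{2t}I$.

The quadratic $x^{\mathsf T}E_jx-\operatorname{tr}E_j$ has $\nu_1$-norm $\sqrt2\|E_j\|_F$ and $\nu_j$-mean $\|E_j\|_F^2+\mu_j^{\mathsf T}E_j\mu_j$. Hence $\|E_j\|_F\le\sqrt2e^t+e^{2t}$.

Take $\gamma_*=N(0,\Sigma_*)$, where $\Sigma_*=I+\sum_j(E_j)_+$ and $(E_j)_+$ is the positive part of $E_j$. Then $\Sigma_*\succeq I$ and $\|\Sigma_*-I\|_F$ is bounded, so (13) gives the first assertion.

After standardizing $\gamma_*$, each $\nu_j$ has a bounded mean and a covariance $S_j\preceq I$. This covariance is bounded below and is at bounded Frobenius distance from $I$. The logarithm of $d\nu_j/d\gamma_*$ is a quadratic with Hessian $I-S_j^{-1}\preceq0$, which gives the second assertion. □

*Proof of Theorem 2.1.* Rescale so that $\sigma=1$. Then $R\ge\sqrt d$.

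*Choice of scales.* Given $t\ge1$, take $\Delta$ and $C_*$ from Lemma B.6, with $Kt$ in place of $t$. Let $C_0\ge1$ be the constant in the last inequality of (9), and put

$$
\eta=\frac{\delta^2}{121KC_0^2}.
$$

Choose $0<\epsilon\le\eta/2$ so small that the Carbery–Wright bound for $\nu(|q|\le2\sqrt\epsilon\,\|q\|_\nu)$ is at most $\eta/2$. Define

$$
t^+=t+2C_*+\log(1/\epsilon).
$$

Starting from $t_0=1$, put $t_{l+1}=t_l^+$ for $0\le l<K$. All these numbers depend only on $K$ and $\delta$.

For each $l$, join two components of $h$ if their $\varrho$-distance is at most $t_l$. The connected components of these $K+1$ graphs form nested partitions of at most $K$ objects, so two consecutive partitions coincide. Fix the corresponding $t=t_l$ and its associated constants. We obtain groups of diameter at most $Kt$ whose mutual distances exceed $t^+$.

Write $h=\sum_ah_a$ according to these groups, and discard any group with $h_a=0$. Let $\gamma_a$ be the distribution that Lemma B.6 supplies for group $a$. Then

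$$
h_a=\|h_a\|_1F_a\gamma_a,\qquad\|F_a\|_{L^1(\gamma_a)}=1,\qquad\|F_a\|_{\gamma_a}\le C_0. \tag{14}
$$

Each $\gamma_a$ has covariance at least $I$ and second moment at most $C_*R^2$. We can therefore choose $C_1=C_1(K,\delta)\ge1$, valid for every $l$, so that the ball $\mathbb B$ of radius $T=C_1R$ satisfies $\gamma_a(\mathbb B^c)\le\eta$. The means of the $\gamma_a$ lie in $\mathbb B$.

*A test for each group.* Apply Lemma B.3 to $F_a$, in coordinates in which $\gamma_a$ is standard. Let $\psi_a$ be $\Gamma/\eta$ truncated to $[-1,1]$. Wherever $|F_a-\Gamma(u)|\le\eta$, we have $F_a\psi_a(u)\ge|F_a|-4\eta$. By (14),

$$
\int F_a\psi_a(u)\,d\gamma_a\ge1-4\eta-2C_0\sqrt\eta. \tag{15}
$$

The functions $\psi_a$ belong to a family that depends only on $K$ and $\delta$ and is equicontinuous on bounded sets. The $u_i$ are also quadratics in the original coordinates. Lemma B.5 thus gives a polynomial $g_a$ of degree at most $CT$ with

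$$
|g_a|\le1\text{ on }\mathbb B,\qquad\int_{\mathbb B}|g_a-\psi_a(u)|\,d\gamma_a\le\eta. \tag{16}
$$

*Separating the groups.* For $a\ne b$ we have $\varrho(\gamma_a,\gamma_b)>\log(1/\epsilon)$. After interchanging $a$ and $b$ if necessary, there is a quadratic $q$ with $\|q\|_{\gamma_a}\le\epsilon$ and $\|q\|_{\gamma_b}=1$. Therefore

$$
\gamma_a(|q|>\sqrt\epsilon)\le\eta/2,\qquad\gamma_b(|q|\le2\sqrt\epsilon)\le\eta/2.
$$

Fix a continuous function with values in $[0,1]$ that equals one on $[-\sqrt\epsilon,\sqrt\epsilon]$ and vanishes outside $[-2\sqrt\epsilon,2\sqrt\epsilon]$. Apply Lemma B.5 to this function and $q$, with $\mathcal G=\{\gamma_a,\gamma_b\}$. We obtain polynomials $\chi_{ab}$ and $\chi_{ba}=1-\chi_{ab}$ of degree at most $CT$. They take values in $[0,1]$ on $\mathbb B$, and for both orders of the indices,

$$
\int_{\mathbb B}(1-\chi_{ab})\,d\gamma_a\le\eta.
$$

Put $\chi_a=\prod_{b\ne a}\chi_{ab}$. Then $\int_{\mathbb B}(1-\chi_a)\,d\gamma_a\le K\eta$. Also $\sum_a\chi_a\le1$ on $\mathbb B$. Indeed, consider a tournament with independent games in which $a$ beats $b$ with probability $\chi_{ab}(x)$. Then $\chi_a(x)$ is the probability that $a$ wins all its games, and these events are disjoint.

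*Combining the tests.* The polynomial $g=\sum_a\chi_ag_a$ has degree at most $C_2(K,\delta)R$. On $\mathbb B$ it satisfies $|g|\le1$ and $|g-g_a|\le2(1-\chi_a)$. From (14)–(16), the bound $\gamma_a(\mathbb B^c)\le\eta$ and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\int_{\mathbb B}gF_a\,d\gamma_a
&\ge1-4\eta-2C_0\sqrt\eta-C_0\sqrt\eta-C_0\sqrt{2\eta}-2C_0\sqrt{K\eta}\\
&\ge1-11C_0\sqrt{K\eta}=1-\delta.
\end{aligned}
$$

Summing over the groups,

$$
\int_{\mathbb B}gh\ge(1-\delta)\sum_a\|h_a\|_1\ge(1-\delta)\|h\|_1.
$$

The function $g\mathbf 1_{\mathbb B}$ is bounded by one and lies in the span of (2). This proves (3). □

## References

Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A., and Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *Journal of the ACM*, 67(6).

Bakshi, A., Diakonikolas, I., Jia, H., Kane, D. M., Kothari, P. K., and Vempala, S. S. (2022). Robustly learning mixtures of $k$ arbitrary Gaussians. In *Proceedings of STOC*. arXiv:2012.02119.

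Bourrier, A., Davies, M. E., Peleg, T., Pérez, P., and Gribonval, R. (2014). Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems. *IEEE Transactions on Information Theory*, 60(12).

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Annals of Statistics*, 16:552–586.

Gribonval, R., Blanchard, G., Keriven, N., and Traonmilin, Y. (2021). Statistical learning guarantees for compressive clustering and compressive mixture modeling. *Mathematical Statistics and Learning*, 3. arXiv:2004.08085.

He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Annals of Statistics*, 21:314–337.

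Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kane, D. M. (2017). A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *Annals of Probability*, 45(3).

Keriven, N., Bourrier, A., Gribonval, R., and Pérez, P. (2018). Sketching for large-scale learning of mixture models. *Information and Inference*, 7(3).

Kothari, R. and O'Donnell, R. (2023). Mean estimation when you have the source code; or, quantum Monte Carlo methods. In *Proceedings of SODA*.

Liu, A. and Moitra, A. (2022). Learning GMMs with nearly optimal robustness guarantees. In *Proceedings of COLT*. arXiv:2104.09665.

Mäkinen, T. and Holmström, L. (2017). Modeling probability density through ultraspherical polynomial transformations. *Communications in Statistics – Simulation and Computation*, 46.

Razborov, A. A. (2003). Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 67:145–159.

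Scott, D. W. (2001). Parametric statistical modeling by minimum integrated square error. *Technometrics*, 43:274–285.

Voorhoeve, M., van der Poorten, A. J., and Tijdeman, R. (1975). On the number of zeros of certain functions. *Indagationes Mathematicae*, 37.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13:768–774.

Zhang, L. and Singer, A. (2026). Robust moment-based estimation via spectral gradient reweighting. arXiv:2605.27718.
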